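# A Sharp Threshold for Dimension-Free Local Convergence of the Alternating Least Squares Algorithm for Rank-One Tensor Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let δ be the relative distance of a real tensor of order at least three to the set of rank-one tensors. It is shown that for δ ≤ 1/√2 the ALS algorithm, started close to a best rank-one approximation, has error O(k^{−θ}) after k sweeps, with an absolute exponent θ > 0. No assumption on the Hessian is made. The threshold is sharp: under any larger bound on δ, the exponent can be exponentially small in the mode size. For δ ≤ 1/√2 the optimal exponent is 1/2 in order three. For δ² ≤ 13/29 the exponent 1/2 is valid in all orders, and 13/29 cannot be increased.

**Key words.** ALS, rank-one approximation, degenerate minimum, sublinear convergence

**AMS subject classifications.** 15A69, 65K05, 90C26

## 1. Introduction

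The local theory of the alternating least squares algorithm (ALS) in Uschmajew [10] assumes that the Hessian is positive definite modulo rescaling. For rank-one approximation, that paper also gives a criterion for this assumption. Let δ(T) be the distance of an order-d tensor T to the rank-one tensors, divided by ‖T‖. If

$$\delta(T)^2<\frac1{3-2/d},\tag{1.1}$$

then every best rank-one approximation is nondegenerate, and ALS converges to it locally at a linear rate [10, Theorem 3.6]. The mode sizes do not enter (1.1). We ask how far this bound can be relaxed before they begin to matter.

Rank-one ALS is known to converge without assumptions on the Hessian, at a rate governed by an unspecified Łojasiewicz exponent [11]. Hu and Li [6] proved linear convergence for almost all tensors. They also gave an explicit algebraic rate for all tensors, whose exponent deteriorates with the order and the mode sizes. Espig and Khachatryan [5, Example 1.3] exhibited sublinear convergence for a third-order tensor that gives equality in (1.1), and indicated a version of higher order. On the geometric side, Breiding and Eggleston [2], extending [3], computed the extremal curvature and the bottlenecks of the manifold of unit rank-one tensors. The angle π/4, which corresponds to δ = 1/√2, appears there as the bottleneck width. These works do not bound the degree of degeneracy of a best approximation in terms of δ.

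Our main result (Theorem 3.7) is such a bound. For δ ≤ 1/√2, the local error of the factors is O(k^{−θ}) with one exponent θ > 0 for all orders and sizes. One can take θ = 1/2 if moreover d = 3 or δ² ≤ 13/29. Apart from one explicit exception, tensors with δ ≤ 1/√2 also have only finitely many best rank-one approximations.

Section 4 shows that both constants are optimal. For large d the rate k^{−1/4} occurs with δ² arbitrarily close to 13/29. For every d ≥ 3, exponents of size about 2^{−n/8} occur in mode size n with δ arbitrarily close to 1/√2. The worst exponent therefore stays bounded away from zero up to and including 1/√2, and then jumps to zero.

All rates are local, and the neighborhoods and prefactors depend on T. The existence of θ is proved by contradiction, and we do not determine its best value. The examples show that it is at most 1/4.

**Notation.** Euclidean inner products and norms are written (·,·) and ‖·‖. For matrices, ‖·‖_F is the Frobenius norm. The symbols ≲ and ≍ denote one- and two-sided bounds up to positive constants.

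## 2. The ALS algorithm

Let $d\ge3$, $n_i\ge2$ and $0\ne T\in\mathbb R^{n_1\times\dots\times n_d}$. On the product $\mathcal M$ of the $d$ unit spheres consider

$$\tau(x)=x_1\otimes\dots\otimes x_d,\qquad F(x)=(T,\tau(x)),\qquad\sigma=\max_{\mathcal M}F.$$

The best rank-one approximations are the tensors $\sigma\tau(x^*)$, where $x^*$ is a global maximizer of $F$. Unless stated otherwise we scale $T$ so that $\sigma=1$, and put $R=T-\tau(x^*)$. Then

$$\|T\|^2=1+\|R\|^2,\qquad\delta(T)^2=\frac{\|R\|^2}{1+\|R\|^2}.$$

The values $\delta^2=13/29$ and $\delta^2=1/2$ correspond to $\|R\|^2=13/16$ and $\|R\|^2=1$.

With normalized factors, an ALS sweep $S$ replaces $x_i$ by $\nabla_iF(x)/\|\nabla_iF(x)\|$ for $i=1,\dots,d$ in turn [11, Proposition 1]. We write $x^{(k+1)}=S(x^{(k)})$. The equilibrated iterates of [10] are $F(x^{(k)})^{1/d}x^{(k)}$, and their errors are comparable to $\|x^{(k)}-x^*\|$.

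### 2.1. Local expansions

The tangent space of $\mathcal M$ at $x$ is $\bigoplus_i x_i^\perp$. Splitting each $\mathbb R^{n_i}$ into $\mathbb Rx_i\oplus x_i^\perp$ decomposes a tensor into orthogonal components. These are indexed by the set $J$ of modes in which $x_i^\perp$ is chosen, and we call $|J|$ the *degree*.

For tangent vectors define the symmetric product

$$w^1\cdots w^j=\tau^{(j)}(x)[w^1,\dots,w^j].$$

It is a tensor of degree $j$, and $\tau(x+u)=\sum_j u^j/j!$. A single tangent vector is identified isometrically with a tensor of degree one. Expanding by components, and using Cauchy–Schwarz for the first formula, gives

$$\|w^1\cdots w^j\|\le\sqrt{j!}\prod_l\|w^l\|,\qquad(uw,y^2)=2\sum_{i\ne j}(u_i,y_i)(w_j,y_j).\tag{2.1}$$

Define the symmetric operator $H_x$ by $(H_xu,w)=(T,uw)$. Its diagonal blocks vanish, and $\frac12\|H_x\|_F^2$ is the squared norm of the degree-two part of $T$. In the chart obtained by normalizing the vectors $x_i+u_i$, the function $F$ becomes

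$$F_x(u)=\frac{(T,\tau(x+u))}{E(u)},\qquad E(u)=\prod_i(1+\|u_i\|^2)^{1/2}.$$

Its Hessian at zero is $H_x-F(x)I$.

At $x^*$ the residual $R$ has only components of degree at least two, and $H=H_{x^*}$ satisfies $H\preceq I$. The assumption of [10] says that $I-H$ is positive definite. In that case we say that $x^*$ has *multiplicity* $m=1$.

Suppose instead that $\ker(I-H)$ is spanned by a unit vector $v$. By the implicit function theorem there is a unique analytic curve

$$u(t)=tv+t^2a+t^3b+\cdots,\qquad u(t)-tv\perp v,\tag{2.2}$$

along which $\nabla F_{x^*}$ is parallel to $v$. The function $1-F_{x^*}(u(t))$ vanishes to an even order $2m$, and this defines the multiplicity $m\in\{2,3,\dots,\infty\}$. For finite $m$, small $t$ and small $z\perp v$, Taylor expansion in $z$ gives

$$1-F_{x^*}(u(t)+z)\asymp t^{2m}+\|z\|^2,\qquad\|\nabla F_{x^*}(u(t)+z)\|\asymp|t|^{2m-1}+\|z\|.\tag{2.3}$$

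In particular, $2m$ is the least exponent for which $1-F(x)\gtrsim\|x-x^*\|^{2m}$ near $x^*$.

### 2.2. Multiplicity and rate

For $m=1$ the convergence is linear [10, Theorem 3.3]. The other finite multiplicities are handled by a standard argument.

**Lemma 2.1.** *Let $2\le m<\infty$. All starting points near $x^*$ give $\|x^{(k)}-x^*\|\lesssim k^{-1/(2m-2)}$. The reverse inequality holds on an open set of starting points whose closure contains $x^*$.*

*Proof.* Put $\Delta=1-F$. A micro-step from $x_i$ to $x_i'$ decreases $\Delta$ by $\frac12\|\nabla_iF\|\|x_i'-x_i\|^2$ and annihilates the $i$th block of the Riemannian gradient. Hence, near $x^*$,

$$\Delta(x)-\Delta(Sx)\asymp\|Sx-x\|^2\asymp\|\operatorname{grad}F(x)\|^2.$$

Since $x^*$ is a strict local maximizer, it has arbitrarily small invariant neighborhoods. By (2.3), the values $\Delta_k=\Delta(x^{(k)})$ satisfy $\Delta_k-\Delta_{k+1}\gtrsim\Delta_k^{2-1/m}$. Thus $\Delta_k\lesssim k^{-m/(m-1)}$, and (2.3) gives the upper bound.

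The derivative $S'(x^*)$ is the block Gauss–Seidel matrix of $I-H$. It fixes $v$ and is a strict contraction in the energy seminorm (see [7] and the proof of [10, Theorem 3.3]). So $\mathbb Rv$ has an invariant complement, on which this seminorm is a norm $|\cdot|$.

Write points as $u(t)+z$ with $z$ in that complement. A sweep moves $u(t)$ by $O(|t|^{2m-1})$. Near $x^*$ it therefore maps $(t,z)$ to $(t',z')$ with

$$t'=t+O(|t|^{2m-1}+|z|),\qquad|z'|\le q|z|+C'|t|^{2m-1},\qquad q<1.$$

Choose $C>C'/(1-q)$. Within a small invariant neighborhood, the open set $\{t>0,\ |z|<Ct^{2m-1}\}$ is then invariant. On this set $t_{k+1}^{2-2m}\le t_k^{2-2m}+O(1)$, which gives the lower bound. □

## 3. Convergence analysis

Call $T$ *exceptional* if, up to scaling and a permutation of the modes, it equals

$$(x_1\otimes x_2+y_1\otimes y_2)\otimes x_3\otimes\dots\otimes x_d,$$

with unit vectors and $x_1\perp y_1$, $x_2\perp y_2$. This is the $2\times2$ identity matrix viewed as a tensor. It has $\delta=1/\sqrt2$ and a circle of best approximations. From any nearby starting point, ALS reaches one of them in a single sweep.

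Throughout this section we make

**Assumption 1.** *We have $\sigma=1$ and $\|R\|\le1$, and $T$ is not exceptional.*

In every sequence of tensors below, the order and the mode sizes may vary. Implied constants are absolute, except in expansions in $t$ or where indicated.

### 3.1. Consequences of a high multiplicity

For a unit vector $v$ with $Hv=v$, put

$$p_i=\|v_i\|^2,\qquad P=\sum_ip_i^2,\qquad Dv=(p_iv_i)_i.$$

Let $e_j$ denote the elementary symmetric polynomials of the $p_i$.

**Lemma 3.1.** *The kernel of $I-H$ has dimension at most one, so the multiplicity is defined. If $v$ spans the kernel, then all $p_i\le\frac12$, and $p_i+p_j<1$ for $i\ne j$.*

*Proof.* We have $\|H\|_F^2\le2$. A double eigenvalue $1$ would force all other eigenvalues to vanish, although $H$ has trace zero.

The $i$th block row of $H$ has Frobenius norm at most $\|R\|\le1$. So $v_i=\sum_{j\ne i}H_{ij}v_j$ gives $p_i\le1-p_i$. If $p_i=p_j=\frac12$, then $H_{ij}$ has a singular value at least one. This exhausts the norm of $R$ and makes $T$ exceptional. □

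Now let $m\ge3$, and put $G(u)=E(u)-(T,\tau(x^*+u))$. Along (2.2), $G=O(t^{2m})$ and $\nabla G=O(t^{2m-1})$. Also

$$E(u)=1+\tfrac12\|u\|^2+\tfrac18\|u\|^4-\tfrac14\sum_i\|u_i\|^4+O(\|u\|^6).$$

The coefficients of $t^2$ and $t^3$ in $\nabla G$ therefore give, for every tangent vector $w$,

$$((I-H)a,w)=(R,v^2w/2),\tag{3.1}$$

$$((I-H)b,w)=(R,vaw+v^3w/6)-(v/2-Dv,w).\tag{3.2}$$

These equations force mass into the parts $R_2,R_3,R_4$ of $R$ of degrees two, three and four. Put

$$W=\frac12\sum_i\frac{p_i}{1-p_i},\qquad N=\max_i e_2\big((p_j)_{j\ne i}\big),\qquad\omega=\frac{1-2P}8.$$

**Lemma 3.2.** *If $m\ge3$, there are $\mu\in[0,1]$ and $s\ge0$ such that*

$$\|R\|^2\ge W+\frac{\mu^2}2+\frac{2s(1-\mu)}N+\frac{(\omega-s)^2}{e_4}.\tag{3.3}$$

*If $e_4=0$, then $s=\omega$ and the last term is omitted.*

*Proof.* Let $s=\frac12((I-H)a,a)$. Put $y=a/\|a\|$, or $y=0$ if $a=0$. Let $\mu=\max\{(Hy,y),0\}$, so that $2s\ge(1-\mu)\|a\|^2$.

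*Degree two.* Set $w_i=v_i/(1-p_i)$ and $Y=vw/2+\mu y^2/2$. Then $(R,Y)=W+\mu^2/2$. Moreover,

$$\|vw/2\|^2=\frac14\sum_{i<j}p_ip_j\Big(\frac1{1-p_i}+\frac1{1-p_j}\Big)^2\le\frac12\sum_{i\ne j}\frac{p_ip_j}{(1-p_i)^2}=W.$$

Since $v\perp y$, (2.1) gives $(vw,y^2)=-2\sum_i(v_i,y_i)^2/(1-p_i)\le0$. Thus $\|Y\|^2\le W+\mu^2/2$, and Cauchy–Schwarz yields $\|R_2\|^2\ge W+\mu^2/2$.

*Degree three.* The numbers $\alpha_i=(v_i,a_i)$ sum to zero. We have

$$\|v^2a/2\|^2=\sum_i\|a_i\|^2e_2\big((p_j)_{j\ne i}\big)+\sum_{i\ne j}\alpha_i\alpha_j(1-p_i-p_j).$$

The second sum equals $-\sum_i\alpha_i^2(1-2p_i)\le0$, so the total is at most $N\|a\|^2$. By (3.1), $(R,v^2a/2)=2s$. Hence $\|R_3\|^2\ge2s(1-\mu)/N$.

*Degree four.* Taking $w=v$ in (3.2) gives $(R,v^4/24)=\omega-s$. Finally, $\|v^4/24\|^2=e_4$. □

**Lemma 3.3.** *If $m\ge3$, then*

(a) *$\|R\|^2>13/16$;*

(b) *$d\ge4$;*

(c) *$p_i+p_j\le1-\varepsilon_0$ for $i\ne j$, with an absolute constant $\varepsilon_0>0$.*

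*Proof.* (a) Put $w=1/(2-2P)>\frac12$ and $s'=4s/(1-P)$. Jensen's inequality gives $W\ge w$. Also $N\le e_2=(1-P)/2$ and $e_4\le e_2^2/6$. So (3.3) implies

$$\|R\|^2\ge w+\tfrac12\mu^2+s'(1-\mu)+\tfrac32(1-w-s')^2.$$

Applying $\frac32r^2\ge(1-\mu)r-\frac16(1-\mu)^2$ to the last term eliminates $s'$ and leaves

$$\|R\|^2\ge\tfrac{13}{16}+\tfrac13\big(\mu-\tfrac14\big)^2+\mu\big(w-\tfrac12\big)>\tfrac{13}{16}.$$

(b) Suppose $d=3$. The numbers $z_i=1-2p_i$ are nonnegative and sum to one. Put $h=z_1z_2+z_1z_3+z_2z_3$ and $h'=z_1z_2z_3$. Then $0<h\le\frac13$, using Lemma 3.1, and $h'\le h^2/3$.

Here $s=\omega=h/8$ and $N\le\frac14$. So (3.3) gives

$$1-W\ge\mu^2/2+h(1-\mu)\ge h-h^2/2.$$

On the other hand, $W=\sum_i(1+z_i)^{-1}-\frac32$, and therefore

$$1-W=\frac{3h+5h'}{2(2+h+h')}\le\frac{h(3+5h/3)}{2(2+h)}.$$

Together these require $4-h^2\le3+5h/3$, which is false for $h\le\frac13$.

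(c) Otherwise there is a sequence with $0<\varepsilon=1-p_1-p_2\to0$, after renumbering the modes. Since $p_1,p_2\le\frac12$,

$$W=1-\tfrac32\varepsilon+O(\varepsilon^2),\quad\omega=\tfrac14\varepsilon+O(\varepsilon^2),\quad N\le\tfrac14+O(\varepsilon),\quad e_4=O(\varepsilon^2).$$

From (3.3) and $\|R\|\le1$ we get $\mu^2=O(\varepsilon)$ and $(\omega-s)^2=O(\varepsilon^3)$. The third term in (3.3) is then at least $2\varepsilon-o(\varepsilon)$. This gives $\|R\|^2\ge1+\varepsilon/2-o(\varepsilon)$, a contradiction. □

The next lemma excludes a second, almost degenerate direction.

**Lemma 3.4.** *There is an absolute constant $g_0\in(0,1)$ such that, if $m\ge4$, the second largest eigenvalue of $H$ is at most $1-g_0$.*

*Proof.* Truncating (2.2) after $t^3$ preserves $G=O(t^8)$. Write $A=\|a\|^2$. We compare the coefficients of $t^5$ and $t^6$, and simplify them by (3.1) and (3.2) with $w=b$. This gives

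$$\Big(R,\frac{v^5}{120}+\frac{v^3a}6+\frac{va^2}2\Big)=-(Dv,a),\tag{3.4}$$

$$\Big(R,\frac{v^6}{720}+\frac{v^4a}{24}+\frac{v^2a^2}4+\frac{a^3}6\Big)+\frac12((I-H)b,b)=\frac A4-\sum_i\Big((v_i,a_i)^2+\frac{p_i\|a_i\|^2}2\Big)+E_6.\tag{3.5}$$

Here $E_6=\frac1{48}-\frac P8+\frac16\sum_ip_i^3$ is the coefficient of $t^6$ in $E(tv)$.

Suppose that along a sequence the second eigenvalue is $1-g$, with $0<g\to0$. Write the spectral splitting

$$H=vv^{\mathsf T}+(1-g)yy^{\mathsf T}+H'.$$

Then $\|R\|\le1$ implies

$$\tfrac12\|H'\|_F^2+\|R_{\ge3}\|^2\le g.\tag{3.6}$$

The diagonal blocks of $H$ vanish, so $P\le\|H'\|_F^2\le2g$. Hence $\max_ip_i$ and $\|Dv\|$ are $O(\sqrt g)$.

Write $a=(a,y)y+a'$. By (3.1) and (3.6), $\|(I-H)a\|=O(\sqrt g)$, and thus $\|a'\|=O(\sqrt g)$. The identity $(R,v^4/24)=\omega-s$ gives $s\to\frac18$. Since $2s=g(a,y)^2+O(g)$, we obtain

$$gA\to\tfrac14.\tag{3.7}$$

Let $h=(I-H)b$. By (3.2), (3.6) and (3.7), $\|h\|=O(1)$. Now take $w=a$ in (3.2) and eliminate $(R,va^2)$ by (3.4):

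$$(h,a)=-(R,v^3a/6+v^5/60)-(Dv,a)=O(1).$$

It follows that $(h,y)=O(\sqrt g)$, and so

$$((I-H)b,b)=(h,y)^2/g+O(1)=O(1).$$

After division by $A$, equation (3.5) therefore says that $(R,a^3/6)/A\to\frac14$. But (2.1), (3.6) and (3.7) bound this quotient by $\sqrt{gA/6}\to1/\sqrt{24}<\frac14$. □

### 3.2. A two-point inequality

The following lemma explains the threshold. At an almost maximal point, an almost degenerate direction must change the distance to $x^*$ to first order. A curve of such points can therefore not turn back.

**Lemma 3.5.** *For $0<c_1<c_2<1$ there is $\varepsilon\in(0,1)$, depending only on $c_1,c_2$, with the following property. Let $x\in\mathcal M$ satisfy*

$$c=(\tau(x^*),\tau(x))\in[c_1,c_2],\qquad F(x)\ge1-\varepsilon,\qquad\|\operatorname{grad}F(x)\|\le\varepsilon.$$

*Then every unit tangent vector $w$ at $x$ with $(H_xw,w)\ge1-\varepsilon$ satisfies $|(\tau(x^*),w)|\ge\varepsilon$. In particular, the second largest eigenvalue of $H_x$ is less than $1-\varepsilon$.*

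*Proof.* Products and degrees now refer to $x$, and constants may depend on $c_1,c_2$. There is a tangent vector $u$ with $\tau(x^*)=c\,\tau(x+u)$. Put $\rho=1/c=E(u)$. Then $2\log\rho\le\|u\|^2\le\rho^2-1$.

The tensor $X=\tau(x+u)-\tau(x)-u$ satisfies $(T,X)\ge\rho-1-O(\varepsilon)$ and

$$\|X\|^2=\rho^2-1-\|u\|^2\le2(\rho-1)^2-\psi(\rho),$$

where $\psi(\rho)=\rho^2-4\rho+3+2\log\rho$. This function is positive for $\rho>1$, because $\psi(1)=0$ and $\psi'(\rho)=2(\rho-1)^2/\rho$.

Consider $Z=X+(\rho-1)w^2$. By (2.1), $\|w^2\|^2\le2$ and $(X,w^2)=(u^2/2,w^2)\le(u,w)^2$. Hence

$$(T,Z)\ge2(\rho-1)-O(\varepsilon),\qquad\|Z\|^2\le4(\rho-1)^2-\psi(\rho)+2(\rho-1)(u,w)^2.$$

The tensor $Z$ has only degrees at least two. The corresponding part of $T$ has squared norm at most $2-F(x)^2\le1+2\varepsilon$. Cauchy–Schwarz now gives

$$2(\rho-1)(u,w)^2\ge\psi(\rho)-O(\varepsilon).$$

Since $(\tau(x^*),w)=c\,(u,w)$, the first assertion holds for all sufficiently small $\varepsilon$. The second follows because every tangent two-plane contains a unit vector orthogonal to $\tau(x^*)$. □

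### 3.3. Continuation of the degenerate direction

We need analytic bounds that do not depend on the format. For complex $z$ within Euclidean distance $1/10$ of a point $x\in\mathcal M$, define

$$\Phi(z)=\frac{T\cdot\tau(z)}{\prod_i(z_i\cdot z_i)^{1/2}},$$

with bilinear dot products and principal square roots. We can write $z_i=(1+s_i)(x_i+u_i)$, where $x_i\cdot u_i=0$ and $\|u\|\le1/9$. The factors $1+s_i$ cancel, so

$$|\Phi(z)|\le\sqrt2\,e^{\|u\|^2/2}(1-\|u\|^2)^{-1/2}\le2.$$

By Cauchy's estimates on complex lines and polarization, the derivatives of $\Phi$ of any fixed order have absolutely bounded operator norms within distance $1/20$ of $\mathcal M$. The same holds for

$$K(z)=\Pi(z)\big(\nabla^2\Phi(z)+\Phi(z)I\big)\Pi(z),\qquad\Pi(z)=\bigoplus_i\Big(I-\frac{z_iz_i^{\mathsf T}}{z_i\cdot z_i}\Big).$$

On $\mathcal M$ we have $\nabla\Phi=\operatorname{grad}F$, and $K(x)$ is $H_x$ extended by zero. Let $\lambda(x)$ be its largest eigenvalue. The *gap* at $x$ is the difference of its two largest eigenvalues.

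A *ridge path* is a unit-speed curve $\gamma$ in $\mathcal M$ with $\gamma(0)=x^*$ and $K(\gamma)\gamma'=\lambda(\gamma)\gamma'$. It exists, and is unique up to its initial orientation, as long as the gap stays positive.

**Lemma 3.6.** *Consider a sequence of tensors with maximizers of multiplicities $m_\nu\to\infty$, where $m_\nu=\infty$ is allowed. Let $\gamma_\nu$ be ridge paths of bounded lengths $\ell_\nu$, along which the gap is at least a fixed $g>0$. Then, uniformly along these paths,*

$$\operatorname{grad}F\to0,\qquad F\to1,\qquad\lambda\to1.$$

*Proof.* Let $x$ lie on one of the paths, and let $v$ be the velocity there. On a complex ball around $x$ whose radius depends only on $g$, the Riesz projector $Q(z)$ of $K(z)$ belonging to the eigenvalue near $\lambda(x)$ is holomorphic and within $1/10$ of $Q(x)$. So

$$V(z)=\frac{Q(z)v}{(Q(z)v\cdot Q(z)v)^{1/2}}$$

is holomorphic and bounded by $2$. Locally the path solves $\gamma'=V(\gamma)$. By the existence theorem for holomorphic differential equations, $\gamma_\nu$ extends to the complex $r$-neighborhood of $[0,\ell_\nu]$ and stays within $1/20$ of $\mathcal M$ there. The radius $r>0$ depends only on $g$.

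We claim that $\nabla\Phi(\gamma_\nu(t))$ vanishes at zero to order at least $2m_\nu-1$. Fix $\nu$, and let $\beta$ be the curve (2.2), mapped to $\mathcal M$ and parametrized by arc length with the orientation of $\gamma$. Differentiating $\nabla\Phi(\beta)=O(t^{2m-1})$ gives $K(\beta)\beta'=\beta'+O(t^{2m-2})$. Because of the gap, $\beta'=V(\beta)+O(t^{2m-2})$. Gronwall's inequality gives $\gamma-\beta=O(t^{2m-1})$, which proves the claim. For $m=\infty$ the argument applies to every finite order.

For any real unit vectors $w_\nu$, the functions $\nabla\Phi(\gamma_\nu)\cdot w_\nu$ are therefore uniformly bounded, holomorphic, and vanish at zero to orders tending to infinity. Along any subsequence with $\ell_\nu\to\ell$, Montel's theorem and the identity theorem show that they tend to zero on a fixed neighborhood of $[0,\ell]$, together with their derivatives.

As the $w_\nu$ are arbitrary, $\nabla\Phi(\gamma_\nu)$ and its derivative tend to zero uniformly in norm. Integration gives $F\to1$. Finally, $\lambda-F=\gamma_\nu'\cdot\frac{d}{dt}\nabla\Phi(\gamma_\nu)\to0$. □

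### 3.4. Convergence theorem

**Theorem 3.7.** *There is an absolute integer $m_0\ge2$ with the following property. Let $T$ be a nonzero, nonexceptional real tensor of any order $d\ge3$ and any mode sizes, with $\delta(T)\le1/\sqrt2$. Then every global maximizer $x^*$ has multiplicity at most $m_0$. Consequently, $T$ has finitely many best rank-one approximations, and for all starting points near $x^*$,*

$$\|x^{(k)}-x^*\|=O(k^{-\theta}),\qquad\theta=\frac1{2m_0-2}.$$

*If in addition $d=3$ or $\delta(T)^2\le13/29$, the multiplicity is at most two and the error is $O(k^{-1/2})$.*

*Proof.* The bound $m\le2$ is Lemma 3.3(a) and (b). Lemma 2.1 converts bounds on $m$ into rates. Maximizers of finite multiplicity are isolated, so compactness gives finiteness. It remains to exclude a sequence with $m_\nu\to\infty$.

*Step 1: the ridge path leaves $x^*$.* By Lemma 3.4 and the Lipschitz bound on $K$, there is an absolute $t_0>0$ such that a ridge path exists on $[0,t_0]$ with gap at least $g_0/2$. Put

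$$c(t)=(\tau(x^*),\tau(\gamma(t))).$$

Since $\tau\circ\gamma$ is a unit-speed curve on the unit sphere, $c(0)=1$, $c'(0)=0$ and $c''(0)=-1$. The analytic bounds of Section 3.3, applied also to the tensor $\tau(x^*)$, bound $c'''$ by an absolute constant. After decreasing $t_0$ we therefore have

$$c'(t_0)<0,\qquad\tfrac12<c(t_0)\le c_2:=1-t_0^2/4.$$

*Step 2: it reaches an almost orthogonal tensor.* Fix $c_1\in(0,\frac12)$, and take $\varepsilon\le g_0$ as in Lemma 3.5. For large $\nu$, Lemma 3.6 shows that

$$c>c_1,\qquad F>1-\varepsilon,\qquad\|\operatorname{grad}F\|<\varepsilon,\qquad\lambda>1-\varepsilon/2\tag{3.8}$$

hold at $t_0$. Continue the path to the first time $\ell_\nu$ at which one of these inequalities fails.

Up to that time, Lemma 3.5 keeps the gap at least $\varepsilon/2$ and gives $|c'|\ge\varepsilon$. By continuity $c'\le-\varepsilon$, which also preserves $c\le c_2$. So the continuation exists and $\ell_\nu\le t_0+1/\varepsilon$.

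Lemma 3.6 now applies on $[0,\ell_\nu]$. For large $\nu$, only the first inequality in (3.8) can fail. The endpoints $x_\nu$ thus satisfy $(\tau(x^*),\tau(x_\nu))=c_1$ and $F(x_\nu)\to1$. Expanding the square gives

$$\|R-\tau(x_\nu)\|^2\le2c_1+2(1-F(x_\nu)).$$

Letting $c_1\to0$ along a diagonal subsequence, we obtain points with $\|R-\tau(x_\nu)\|\to0$.

*Step 3: the kernel concentrates in two modes.* Put $\pi_i=1-(x_{\nu,i},x_i^*)^2$, and number the modes so that $\pi_1\ge\pi_2\ge\cdots$. Let $J$ be a random set containing each $i$ independently with probability $\pi_i$. The squared norms of the components of $\tau(x_\nu)$ at $x^*$ form the distribution of $J$. Since $R$ has no part of degree below two and $\|R_2\|^2\ge\frac12$,

$$\Pr(|J|\le1)\to0,\qquad\liminf\Pr(|J|=2)\ge\tfrac12.$$

The variance of $|J|$ is at most its mean $\sum_i\pi_i$. By Chebyshev's inequality, the second relation keeps this mean bounded. For $\pi_2<1$ we have

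$$\Pr(|J|\le1)\ge\prod_{i\ge2}(1-\pi_i)\ge\exp\Big(-\frac{\sum_i\pi_i}{1-\pi_2}\Big).$$

So the first relation forces $\pi_2\to1$.

Consequently, the part of $H$ outside the blocks $(1,2)$ and $(2,1)$ tends to zero in Frobenius norm. From $v=Hv$ we get $p_1+p_2\to1$, contradicting Lemma 3.3(c). □

## 4. Examples

### 4.1. The rates $k^{-1/2}$ and $k^{-1/4}$

For $d=3$, the tensor in part (a) below is that of [5]. We include this part to show that the exponent $1/2$ in Theorem 3.7 is attained.

**Theorem 4.1.**

(a) *For every $d\ge3$ there is a tensor with $\delta^2=1/(3-2/d)$ and a maximizer of multiplicity two.*

(b) *For every $d\ge7$ there is a tensor with $\delta^2<1/2$ and a maximizer of multiplicity three. For these tensors, $\delta^2\to13/29$ as $d\to\infty$.*

*Proof.* Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$. Put

$$x^*=(\mathbf e_1,\dots,\mathbf e_1),\qquad v=(\mathbf e_2,\dots,\mathbf e_2)/\sqrt d,\qquad y=(\mathbf e_3,\dots,\mathbf e_3)/\sqrt d,$$

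and $\kappa_j=\prod_{l=0}^{j-1}(1-l/d)$. The tensors $v^jy^l$ are mutually orthogonal. For $u=\xi v+\eta y$ and $r^2=\xi^2+\eta^2$,

$$\|v^jy^l\|^2=\kappa_{j+l}\,j!\,l!,\qquad(v^jy^l,\tau(x^*+u))=\kappa_{j+l}\xi^j\eta^l,\qquad E(u)=(1+r^2/d)^{d/2}.$$

With $\kappa=1-2/d$ and $\alpha=\sqrt{3\kappa/32}$, define the symmetric tensors

$$T_a=\tau(x^*)+\frac{v^2}{2\kappa_2},\qquad T_b=T_a+\frac{y^2}{8\kappa_2}+\frac{\alpha v^2y}{\kappa_3}+\frac{\kappa v^4}{16\kappa_4}.$$

Their inner products with $\tau(x^*+u)$ are

$$f_a=1+\xi^2/2,\qquad f_b=f_a+\eta^2/8+\alpha\xi^2\eta+\kappa\xi^4/16.$$

Bernoulli's inequality gives $E\ge f_a$, and $E-f_a\asymp\eta^2+\xi^4$ near zero. For $d\ge7$, Taylor's theorem gives

$$E\ge1+r^2/2+\kappa r^4/8+c_dr^6,\qquad c_d=\kappa(1-4/d)/48>0.$$

Hence

$$E-f_b\ge\tfrac38\big(\eta-\tfrac43\alpha\xi^2\big)^2+c_dr^6.$$

Along $\eta=\frac43\alpha\xi^2$ we also have $E-f_b=O(\xi^6)$.

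Both polynomials have nonnegative coefficients, so $|f_a|,|f_b|\le E$. By Banach's theorem [1], a real symmetric tensor has $\sigma=\max_{\|z\|=1}|(T,z^{\otimes d})|$. Thus $\sigma=1$ and $x^*$ is a maximizer in both cases. The squared norms of the residuals are

$$\frac d{2(d-1)}\qquad\text{and}\qquad\frac d{d-1}\Big(\frac{13}{16}+\frac3{32(d-3)}\Big).$$

They are less than one in the stated ranges and give the asserted values of $\delta$.

By Lemma 3.1, $v$ spans the kernel of $I-H$. The curve (2.2) is unique, so it is invariant under permutations of the modes and lies in the span of $v$ and $y$. The estimates above now give $m=2$ and $m=3$, respectively. □

In particular, $m_0\ge3$. We do not know whether $m_0=3$ suffices, or whether multiplicity three occurs under Assumption 1 for $d=4,5,6$.

### 4.2. Beyond the threshold

We finally perturb the exceptional tensor. High orders of vanishing are produced by repeated doubling, as in the classical examples for Łojasiewicz exponents (see [8]). The doubling is carried out by commutators of unit quaternions, a device familiar from the Solovay–Kitaev algorithm [4]. Multiplication tensors of composition algebras have been used for extremal rank-one approximation in [9]. The point here is that all doubling steps fit into an arbitrarily small perturbation.

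**Theorem 4.2.** *Let $\delta_0>1/\sqrt2$, $d\ge3$, $n\ge13$ and $\ell=\lfloor(n-5)/8\rfloor$. There is $T\in(\mathbb R^n)^{\otimes d}$ with $\delta(T)<\delta_0$ and a global maximizer $x^*$ of multiplicity $2^\ell$. On an open set of starting points whose closure contains $x^*$,*

$$\|x^{(k)}-x^*\|\asymp k^{-1/(2^{\ell+1}-2)}.$$

*Proof.* We use $\mathbb R\subset\mathbb C\subset\mathbb H$ with the real Euclidean inner product, and do not normalize $\sigma$.

*A doubling recursion.* Let $\iota_0$ be the imaginary unit of $\mathbb C$. For $s=1,\dots,\ell$, choose an imaginary unit quaternion $\iota'\perp\iota_{s-1}$ and put $\iota_s=\iota_{s-1}\iota'$. Let $\phi_s$ be the involutive automorphism of $\mathbb H$ that exchanges $\iota_{s-1}$ and $\iota'$. Define linear isometries

$$V_{2s-1}g=\phi_s(g),\qquad V_{2s}g=\overline{\phi_s(g)}.$$

With $L=2\ell$, define unit quaternions

$$g_1(t)=e^{2\iota_0t},\qquad g_{j+1}=g_j\,(V_jg_j)\quad(1\le j\le L).$$

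For $g=g_{2s-1}$ and $g'=\phi_s(g)$ we have

$$g_{2s+1}-1=(gg'-g'g)\,\overline{g'g}.$$

If $g=1+ct^p\iota_{s-1}+O(t^{p+1})$, the right side is $2c^2t^{2p}\iota_s+O(t^{2p+1})$. By induction,

$$|g_{L+1}(t)-1|\asymp|t|^{2^\ell}.\tag{4.1}$$

*The tensor.* Take three block vectors

$$X,Y\in\mathbb C\times\mathbb H^L,\qquad Z\in\mathbb R\times\mathbb H^{L+1},$$

with blocks numbered from zero. Their real dimensions are at most $8\ell+5\le n$. For $\varepsilon>0$, let $T$ be the tensor of the trilinear form

$$\begin{aligned}F={}&(X_0,Y_0)Z_0+\varepsilon(Z_1,X_0Y_0)\\&+\varepsilon\sum_{j=1}^L\Big[(X_j,Z_jY_0)+(Y_j,\overline{V_jZ_j}\,X_0)+(Z_{j+1},X_j\overline{Y_j})\Big]\\&+\varepsilon(X_0,Y_0)\operatorname{Re}Z_{L+1}.\end{aligned}\tag{4.2}$$

Each term is at most its weight times the product of the norms of its three blocks. Thus $F\le B(r)$, where $r$ collects the block norms and $B$ is a trilinear form with nonnegative coefficients. Equality holds when all blocks are nonnegative reals. So $F$ and $B$ have the same maximum $\sigma\ge1$.

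As $\varepsilon\to0$, we have $\|T\|^2\to2$, and the tensor of $B$ tends to a rank-one tensor. For small $\varepsilon$ it follows that $\delta(T)<\delta_0$, and by (1.1) that the maximizers of $B$ are nondegenerate.

Choose a nonnegative maximizer $r^*$ of $B$. Its entries for $X_0,Y_0,Z_0$ are close to one. In the order $Z_1,X_1,Y_1,Z_2,\dots$, every further block occurs in a term of (4.2) together with two earlier blocks. We call this its defining term. The stationarity equation $\sigma r^*=\nabla B(r^*)$ shows inductively that all entries of $r^*$ are positive. Let $x^*$ be the maximizer of $F$ whose blocks are these positive reals.

*The multiplicity.* Near $x^*$ we use the following coordinates:

- the angle $t=\arg X_0$;
- the difference $t'=\arg Y_0-t$;
- local coordinates for $r$ around $r^*$;
- for each quaternion block, the deviation of its direction from the product of directions prescribed by its defining term.

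The last group depends triangularly on the directions, so this is a chart. Let $z$ collect all coordinates except $t$.

Write $\sigma-F=(\sigma-B(r))+(B(r)-F)$. The first summand is comparable to $\|r-r^*\|^2$. The second is a sum of nonnegative losses, one for each term of (4.2). The first term loses an amount comparable to $t'^2$. Each defining term loses an amount comparable to the square of its deviation. The last term loses an amount comparable to $t'^2+|\hat Z_{L+1}-1|^2$, where $\hat Z_j=Z_j/|Z_j|$.

For $z=0$ the defining terms give $\hat Z_j=g_j(t)$. In general, therefore, $\hat Z_{L+1}=g_{L+1}(t)+O(\|z\|)$. With (4.1) we conclude that

$$\sigma-F\asymp\|z\|^2+t^{2^{\ell+1}}.$$

The Hessian thus has a one-dimensional kernel, and $m=2^\ell$.

Finally, pad the three modes with zeros to size $n$, and tensor with $d-3$ unit vectors. This preserves $\delta$ and only adds coordinates in which $F$ decreases quadratically. Lemma 2.1 gives the rate. □
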